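# Posterior Exchange: An Optimal Use of K Aggregations in Federated Learning with Vertically Distributed Graph Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning on graphs, clients share a node set but own different edges and features. Lazy aggregation saves communication by merging their node embeddings only $K$ times, and the accuracy lost by doing so has so far been measured experimentally. We determine it, against all protocols. Suppose that the data distribution is invariant under renaming the $N$ nodes and that the clients' data are independent given the labels. Then every $K$-round protocol with $o(N\log N)$ bits of communication and $o(N)$ bits of trained weights is matched, up to $\varepsilon$, by one that sends a constant number of bits per node: each client reports its posterior for each label. The matching protocol also uses $K$ rounds and needs $\varepsilon N$ additional training labels. For sparse multi-layer block models that satisfy a boundary condition, including all two-class symmetric ones with a positive label rate, no additional labels are needed. There we compute the optimal accuracy for every $K$ and attain it with a split graph neural network whose server only adds embeddings. Both bit budgets are sharp in order. Finally, when no client can learn alone, we find the number of aggregations needed at a low label rate, up to an additive constant.

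## 1 Introduction

Vertical federated learning (VFL) concerns clients that hold different information about the same samples. When the samples are nodes and each client has its own graph, a graph neural network (GNN) must pass information along paths whose edges have different owners. Merging the clients' embeddings after every layer [3] is expensive. Merging them only at the end [2] misses the paths that change owner.

Zhang, Hong, and Chen [1] introduced GLASU to interpolate between these extremes. Its clients run local GNN layers, and a parameter-free server aggregates their embeddings at $K$ chosen layers. Their analysis concerns optimization. They remark that $K$ affects accuracy as a change of architecture would, and they study this effect empirically.

This leaves the basic design question open: what accuracy can $K$ aggregations buy? A limitation of one architecture would not answer it. A client could send a sketch of its graph, a list of likely labelings, or a hash chosen in response to earlier messages. The server could run an arbitrary decoder, and the weights could be trained on the very graph being classified.

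We show that these options bring no asymptotic advantage until communication reaches the order of $N\log N$ bits, which suffices to transmit a sparse graph in full. The contributions are as follows.

1. **A general optimality theorem.** Exchanging rounded per-node posteriors is optimal among $K$-round protocols, given a small fraction of additional labels (Theorem 1). The theorem makes no assumption on sparsity, local tree structure, or feature dimension. Its constants do not depend on the data distribution.
2. **The exact value of $K$ aggregations.** In sparse block models satisfying a boundary condition, the optimum is the Bayes accuracy on a random tree restricted to paths that change owner at most $K-1$ times (Theorem 2).
3. **An optimal architecture.** A split GNN with one output coordinate per class attains this value. It uses the additive server and the "all but $m$" representations of GLASU.
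4. **The number of aggregations.** At label rate $\eta$, clients that are too weak to learn alone need $\log(1/\eta)/\log\rho+O(1)$ aggregations, with an explicit $\rho$ (Theorem 3).

## 2 Problem, Background, and Related Works

### 2.1 Problem Setup

There are $N$ nodes with labels $x\in[q]^N$, where $q\ge2$. Everyone knows a vector $y\in\mathcal Y^N$ over a finite alphabet, which typically contains the training labels. Client $m\in[M]$ holds discrete data $D_m$, such as an edge set and a feature matrix. The joint distribution is known. A subscript $-m$ collects all clients except $m$.

A **$(K,\beta)$-protocol** $\Pi$ has three stages.

1. *Training.* Everyone receives weights $\Pi^0$ of at most $\beta N$ bits. They may be any function of $(x,y,D_1,\dots,D_M)$.
2. *Aggregation.* In round $k=1,\dots,K$, each client $m$ sends a message $\Pi_m^k$ computed from $D_m$, $y$, and $\Pi^{\le k-1}$. The server forwards all messages to all clients. Messages are self-delimiting, and their total length is at most $\beta N\log_2N$ bits.
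3. *Prediction.* The server computes $\hat x$ from $y$ and $\Pi^{\le K}$.

Computation is unlimited and random coins are allowed. The accuracy is $\operatorname{acc}(\Pi)=N^{-1}\sum_i\mathbb P(\hat x_i=x_i)$.

A GLASU network whose last layer is among its $K$ aggregation layers is such a protocol. It has $\beta\to0$ whenever its embeddings take $o(\log N)$ bits per node and its weights take $o(N)$ bits. Its depth, backbone, and training procedure are unrestricted.

### 2.2 Multi-Layer Block Model

Theorems 2 and 3 concern the following model, whose parameters do not depend on $N$. Labels are independent with law $\pi>0$. Each $y_i$ equals $x_i$ with probability $\eta$ and equals $*$ otherwise. Client $m$ has features $z_{m,i}\sim P_m(\cdot\mid x_i)$ on a finite alphabet. It also has a graph $G_m$ containing each pair $ij$ with probability $c_m(x_i,x_j)/N$, where $c_m$ is symmetric. All these variables are independent given $x$, and all entries of $P_m$ and $c_m$ are positive.

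The model is *binary symmetric* if the labels are uniform on $\{\pm1\}$, $c_m(a,a')=d_m(1+\theta_maa')$, and each feature channel is symmetric under exchanging the two labels.

The neighborhood of a node converges to a random tree $\mathcal T$ with root $o$. In this tree, a node with label $a$ has $\mathrm{Poisson}(\pi(a')c_m(a,a'))$ children with label $a'$ joined to it by edges of client $m$, independently over $m$ and $a'$. Let $C_m(v)$ be the subtree formed by $v$ and the descendants reachable from it through edges of client $m$ alone.

Define the *view* $\xi_m^k(v)$ recursively, with $\xi_m^0(v)$ empty. For $k\ge1$, it is the rooted tree $C_m(v)$ in which every node $w$ is marked with $z_{m,w}$, and every $w\ne v$ is also marked with $y_w$ and $\xi_{-m}^{k-1}(w)$. Put

$$
\mathcal F_K=\sigma\big(y_o,\xi_1^K(o),\dots,\xi_M^K(o)\big),\qquad
a_K=\mathbb E\max_a\mathbb P(x_o=a\mid\mathcal F_K).
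$$

Call a maximal part of a path with a single owner a *segment*. Then $\mathcal F_K$ sees the nodes joined to the root by at most $K$ segments, however long these segments are.

### 2.3 Related Works

**Federated learning with graphs.** The closest work is [1], whose special cases include [2,3]. These papers propose architectures. They do not bound the accuracy of other protocols with the same number of aggregations.

**Optimality of message passing.** Baranwal, Fountoulakis, and Jagannath [4] identify the best classifier among those confined to a fixed neighborhood. Chatterjee, Nandy, and Sadhu [5] study sparse multi-layer block models with centralized data. Local algorithms are compared with centralized inference in [6–8], and we use the uniqueness theorem of Yu and Polyanskiy [8]. For dense models, approximate message passing is optimal among first-order methods [9] and among low-degree polynomials [10]. Our converse places no restriction on computation or locality.

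**Communication and agreement.** Round hierarchies for pointer chasing are classical [11]. Kong and Schoenebeck [12] show that announcing beliefs about one unknown aggregates conditionally independent signals. Here there are $N$ dependent unknowns, and the comparison is made round for round.

**Sources of the techniques.** Passing extrinsic likelihoods between local decoders is the turbo principle [13]. Revealing a random number of labels is the pinning method [14]. Posterior replicas have been used to bound the information in a message for Gaussian regression [15]. The new ingredient is Lemma 2, which combines replicas with node symmetry and tolerates side information that breaks this symmetry.

## 3 Proposed Approach

### 3.1 Posterior Exchange

The first protocol applies to any data distribution. It has a precision parameter $p$ and a label budget $J$. To *reveal $j$ labels* means to publish the labels at $j$ independent uniformly random nodes.

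> **Algorithm 1: Posterior exchange.**
>
> Draw public integers $j_1,\dots,j_{K+1}$ independently and uniformly from $\{0,\dots,J-1\}$.
>
> For $k=1,\dots,K$:
> 1. Reveal $j_k$ labels. Let $U$ denote everything that is now public.
> 2. Each client $m$ publishes $\lceil 2^p\,\mathbb P(x_i=a\mid D_m,U)\rceil$ for all $i\in[N]$ and $a\in[q]$.
>
> Reveal $j_{K+1}$ labels. For each node, the server outputs the most probable label given all public information.

Each client sends $q(p+1)$ bits per node per round. The posteriors may be hard to compute in general. For block models, the next protocol avoids this difficulty.

### 3.2 Lazy Belief Propagation

Let $\kappa_m(a)=\sum_{a'}\pi(a')c_m(a,a')$, and let $\partial_m i$ be the neighbors of $i$ in $G_m$. Start with embeddings $\phi_{m,i}^0=0\in\mathbb R^q$. In round $k$, client $m$ forms

$$
\psi_j(a)=\pi(a)\,\mathbf 1\{y_j\in\{a,*\}\}\,P_m(z_{m,j}\mid a)
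\exp\Big(-\kappa_m(a)+\sum_{m'\ne m}\phi_{m',j}^{k-1}(a)\Big).
$$

It then runs $\ell$ local layers. Their states are probability vectors on directed edges, initialized to $\pi$ and updated by

$$
\nu_{j\to i}(a)\ \propto\ \psi_j(a)\prod_{j'\in\partial_mj\setminus\{i\}}\sum_{a'}c_m(a,a')\nu_{j'\to j}(a').
$$

The client sends

$$
\phi_{m,i}^k(a)=\log P_m(z_{m,i}\mid a)-\kappa_m(a)+\sum_{j\in\partial_mi}\log\sum_{a'}c_m(a,a')\nu_{j\to i}(a'),
$$

clipped to $[-p,p]$ and rounded to a multiple of $2^{-p}$.

The server broadcasts $\sum_m\phi_{m,i}^k$. Each client subtracts its own term, as in the extraction step of [1]. After round $K$, node $i$ receives a label maximizing $\pi(a)\mathbf 1\{y_i\in\{a,*\}\}\exp(\sum_m\phi_{m,i}^K(a))$.

### 3.3 Special Cases

**One client.** The method is ordinary belief propagation.

**One aggregation.** The method has the form of [2]: local GNNs followed by a single merge.

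**Many aggregations.** As $K\to\infty$, the value $a_K$ increases to the Bayes accuracy given all observations on $\mathcal T$.

## 4 Optimality Analysis

We use two assumptions for the general result. **A1:** The law of $(x,y,D_1,\dots,D_M)$ is invariant under renaming the nodes. **A2:** The data $D_1,\dots,D_M$ are independent given $(x,y)$. Logarithms are natural unless a base is shown. All proofs are in Appendix A.

**Theorem 1.** *Fix $q,M,K,\mathcal Y$ and $\varepsilon\in(0,1)$. Set*

$$
\Lambda=\frac{5MK}{\varepsilon},\quad c_0=2K+1+4\log q,\quad
p=\Big\lceil\log_2\frac{q\Lambda^{K+1}}{\varepsilon^2}\Big\rceil,\quad
J=\Big\lfloor\frac{\varepsilon N}{K+1}\Big\rfloor.
$$

*There is $N_0$, depending only on the fixed quantities, such that for every $N\ge N_0$, every distribution satisfying A1–A2, and every $(K,\beta)$-protocol $\Pi$,*

$$
\operatorname{acc}(\Pi)\le\operatorname{acc}(\text{Algorithm 1})+\varepsilon+\sqrt{c_0\Lambda^{K+1}\beta}.
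$$

*Algorithm 1 reveals at most $\varepsilon N$ labels, and each client sends $O(q\log q+qK\log(2MK/\varepsilon))$ bits per node per round.*

**Remark 1.** A message can describe dependence among labels that no list of marginals captures. The proof shows that such dependence is expensive. Draw about $\log N$ labelings from a client's posterior. By symmetry, their joint entropy is nearly that of $N$ independent rows. A message lowers this joint entropy by at most its length, so it lowers the entropy per labeling by at most its length divided by about $\log N$.

**Remark 2.** Neither A2 nor the additional labels can be dropped. If each label is the XOR of two uniform bits held by different clients, the posteriors of unlabeled nodes stay uniform, although two bits per node determine $x$. Next, let $x$ be uniform on $\{\pm1\}^N$, let one client know $x$ up to a global sign, and let another know one random node's label. One round can recover $x$, but one exchange of posteriors without additional labels cannot.

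Block models satisfy A1–A2. To evaluate their optimum, define

$$
h_m^k=H\big(x_o\mid y_o,\xi_m^{k+1}(o),\xi_{-m}^k(o)\big).
$$

This is the entropy of $x_o$ given $C_m(o)$ with the marks $(y_w,z_{m,w},\xi_{-m}^k(w))$ on all its nodes. Let $h_m^k(r)$ be the entropy when this marked tree is observed to depth $r$, together with the true labels at depth $r$.

**A3** (boundary irrelevance for each client): $h_m^k(r)\to h_m^k$ as $r\to\infty$, for all $m$ and $k$.

**Theorem 2.** *Consider a multi-layer block model satisfying A3, and fix $K\ge1$ and $\varepsilon>0$.*

1. *There is $\beta>0$ such that every sequence of $(K,\beta)$-protocols has $\limsup_N\operatorname{acc}\le a_K+\varepsilon$.*
2. *For suitable constants $\ell$ and $p$, lazy belief propagation has $\liminf_N\operatorname{acc}\ge a_K-\varepsilon$.*

*Assumption A3 holds in every binary symmetric model with $\eta>0$. For any number of classes, it also holds if every $C_m(o)$ is almost surely finite.*

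**Remark 3.** Both budgets are sharp in order. With $O(N\log N)$ bits, the clients can send all their data in one round, with probability tending to one. With $O(N)$ bits of weights, training can store a centralized prediction. Either option asymptotically attains at least $\sup_Ka_K$.

This can exceed every $a_K$. Take a binary symmetric model without features, with $M\ge2$, nonzero $\theta_m$, and $0<\eta<1$. With positive probability, $\mathcal T$ is a path of $K+1$ segments whose only revealed label is at the far end. On this event $\mathcal F_K$ gives no information about $x_o$, whereas $\mathcal F_{K+1}$ does. Hence $a_{K+1}>a_K$.

The last theorem treats clients that are each below the Kesten–Stigum threshold but are jointly above it.

**Theorem 3.** *Consider a binary symmetric model without features. Suppose that $\lambda_m=d_m\theta_m^2\in(0,1)$ and $\lambda=\sum_m\lambda_m>1$. Let $\rho>1$ solve*

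$$
\sum_{m=1}^M\frac{\lambda_m}{\lambda_m+\rho(1-\lambda_m)}=1.
$$

*There is $a_0>1/2$ such that, for each fixed $a\in(1/2,a_0)$,*

$$
\min\{K:a_K\ge a\}=\frac{\log(1/\eta)}{\log\rho}+O(1)\qquad\text{as }\eta\to0.
$$

*If all $\theta_m$ are equal, one can take $a_0=a_*$, the limit as $t\to\infty$ of the Bayes accuracy for $x_o$ given $\mathcal T$ and the true labels at depth $t$.*

**Remark 4.** The value $a_*$ is also the optimal centralized accuracy at a vanishing label rate [7,8]. A fixed network that aggregates after every layer sees only depth $K$. By (A.8) below, it needs at least $\log(1/\eta)/\log\lambda-O(1)$ aggregations. The equation for $\rho$ implies $\rho>\lambda$, so laziness strictly improves the leading constant. For three clients with $\lambda_m=0.9$, we have $\lambda=2.7$ and $\rho=18$, a saving by a factor of about $2.9$. By Theorem 2, no protocol within the two budgets improves this constant further.

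## 5 Conclusion

Under node symmetry and conditional independence, constant-size node embeddings make optimal use of a fixed number of aggregations, up to a small fraction of additional labels. In sparse block models satisfying A3, the optimum has an exact description, and the split architecture with an additive server attains it.

Three limits remain. The number of rounds is fixed as $N$ grows. For dense graphs, Theorem 1 says nothing about budgets between $N\log N$ and the size of the graph. Finally, A2 excludes clients that hold overlapping samples of one edge set, as in four of the seven datasets of [1].

## Appendix A: Proofs for Section 4

### A.1 Main Lemmas

It suffices to treat deterministic protocols, since we can fix the coins and average the resulting bounds. We compare $\Pi$ with a reference protocol run separately on the same data. The protocol $\Pi$ itself need not respect node symmetry.

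A *public history* $U$ is a list that starts with $y$. Each later item is either a function of one client's data and earlier items, or a set of labels revealed at independent random positions. We call $U$ *node-wise* if it is written as a vector in $\Gamma^N$ for a finite alphabet $\Gamma$, and the law of $(x,U,D_1,\dots,D_M)$ is invariant under renaming the nodes. Define

$$
\Delta_k(U)=I(x;\Pi^{\le k}\mid U)+K\beta N.
$$

Throughout, $S=(i_1,\dots,i_s)$ is a list of independent uniform nodes, independent of everything else, and $x_S=(x_{i_1},\dots,x_{i_s})$.

The chain rule gives, for any variables $A,B,W$,

$$
I(x;A\mid W,B)\le I(x;A\mid W)+I(A;B\mid x,W).\tag{A.1}
$$

Pinsker's and Jensen's inequalities give

$$
\mathbb E\max_a\mathbb P(x_i=a\mid W,A)\le\mathbb E\max_a\mathbb P(x_i=a\mid W)+\sqrt{I(x_i;A\mid W)/2}.\tag{A.2}
$$

**Lemma 1 (Near independence).** *Under A2, for every public history $U$ and every $k<K$:*

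*(a) $I(D_m;D_{-m}\mid x,U)=0$ and $I(D_m;D_{-m}\mid x,U,\Pi^{\le k})\le\beta N$.*

*(b) $I(x;\Pi^{\le k}\mid D_m,U)\le\Delta_k(U)$.*

*Proof.* By A2, $I(D_m;D_{-m}\mid x,y)=0$. Revealing labels does not change this quantity. Conditioning on a function of one of the two sides, and of variables already conditioned on, cannot increase it. Conditioning on $\Pi^0$ increases it by at most $H(\Pi^0)\le\beta N$. Adding the items of $U$, then $\Pi^0$, and then the messages proves (a).

For (b), expand by rounds. Round zero contributes at most $\beta N$. For $r\ge1$, the message $\Pi_m^r$ is determined by $(D_m,U,\Pi^{<r})$. Thus (A.1) and (a) give

$$
I(x;\Pi^r\mid D_m,U,\Pi^{<r})=I(x;\Pi_{-m}^r\mid D_m,U,\Pi^{<r})
\le I(x;\Pi^r\mid U,\Pi^{<r})+\beta N.
$$

Sum over $r\le k$ and use $k+1\le K$. ∎

**Lemma 2 (Compression).** *Let $(x,V)$ have a law invariant under renaming the nodes. Let $g\in\Gamma^N$ be a function of $V$ that commutes with renaming. Let $A$ be any finitely valued variable jointly distributed with $(x,V)$. For integers $n,s\ge1$, put $R=|\Gamma|q^n\log(N+1)$. Then*

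$$
H(x\mid g,A)\ge\frac Ns H(x_S\mid S,V,A)-I(x;A\mid V)-\frac{H(A)}n-\Big(1+\frac Ns\Big)\frac Rn.
$$

*Proof.* Given $(V,A)$, draw $n$ independent samples from the conditional law of $x$. Arrange them as the columns of an array $X$, whose rows are $X_i\in[q]^n$. Let $T$ be the empirical distribution of the pairs $(g_i,X_i)$. It has at most $e^R$ possible values. Let $\widehat H$ be the entropy of the second coordinate given the first under $T$.

First, each column has the same joint law with $(g,A)$ as $x$. Hence

$$
H(X\mid g)\le H(A)+nH(x\mid g,A).\tag{A.3}
$$

Second, let $X'$ consist of $n$ independent samples from the law of $x$ given $V$ alone. By data processing,

$$
\mathrm{KL}(P_{X,g}\,\|\,P_{X',g})\le nI(x;A\mid V).
$$

The law of $(X',g)$ is invariant under renaming. Given $g$, all arrays with the same empirical distribution $T$ therefore have the same probability under $P_{X'\mid g}$. The standard lower bound on multinomial coefficients, applied to each symbol of $\Gamma$, shows that there are at least $e^{N\widehat H-R}$ such arrays. So $-\log P_{X'\mid g}(X\mid g)\ge N\widehat H-R$, and

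$$
\begin{aligned}
H(X\mid g)&=\mathbb E\big[-\log P_{X'\mid g}(X\mid g)\big]-\mathrm{KL}(P_{X,g}\,\|\,P_{X',g})\\
&\ge N\,\mathbb E\widehat H-R-nI(x;A\mid V).
\end{aligned}\tag{A.4}
$$

Third, given $T$, the sampled pairs $(g_{i_t},X_{i_t})$ are independent with law $T$. It follows that

$$
\begin{aligned}
s\,\mathbb E\widehat H=H(X_S\mid g_S,T)&\ge H(X_S\mid g_S)-R\\
&\ge H(X_S\mid S,V,A)-R=nH(x_S\mid S,V,A)-R.
\end{aligned}
$$

Substitute this into (A.4), combine with (A.3), and divide by $n$. ∎

**Lemma 3 (One round).** *Assume A1–A2 and let $k<K$. Let $U$ be a node-wise public history. For each $m$, let $\tau_m$ be a vector with one symbol per node, computed from $(D_m,U)$ by a rule that commutes with renaming. Write $\tau=(\tau_1,\dots,\tau_M)$. Then*

$$
\Delta_{k+1}(U,\tau)\le\sum_m\Big[H(x\mid U,\tau_m)-\frac NsH(x_S\mid S,D_m,U,\Pi^{\le k})+\Delta_k(U)+c_0\beta N+C\Big(1+\frac Ns\Big)\sqrt N\Big],
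$$

*where $C$ depends only on $q$ and the alphabet sizes.*

*Proof.* Expand $I(x;\Pi^{\le k+1}\mid U,\tau)$ over the weights and the individual messages. The weights contribute at most $\beta N$.

Given $(U,\Pi^{<r})$, the message $\Pi_m^r$ is a function of $D_m$, while $\tau_{-m}$ and $\Pi_{<m}^r$ are functions of $D_{-m}$. Apply (A.1) and Lemma 1(a), with the history $(U,\tau_m)$, to obtain

$$
I(x;\Pi_m^r\mid U,\tau,\Pi^{<r},\Pi_{<m}^r)\le I(x;\Pi_m^r\mid U,\tau_m,\Pi^{<r})+\beta N.
$$

Put $A_m=(\Pi^{\le k},\Pi_m^{k+1})$. By the chain rule, the information terms on the right sum over $r\le k+1$ to at most $I(x;A_m\mid U,\tau_m)$. Therefore

$$
\Delta_{k+1}(U,\tau)\le\sum_m\big[H(x\mid U,\tau_m)-H(x\mid U,\tau_m,A_m)+(2K+1)\beta N\big].
$$

Apply Lemma 2 with $V=(D_m,U)$, $g=(U,\tau_m)$, $A=A_m$, and $n=\lceil\log N/(2\log q)\rceil$. Since $\Pi_m^{k+1}$ is determined by $(V,\Pi^{\le k})$, it can be dropped whenever we condition on $V$. In particular, Lemma 1(b) gives $I(x;A_m\mid V)\le\Delta_k(U)$.

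Finally, $H(A_m)\le2\beta N\log N$, so $H(A_m)/n\le4\beta N\log q$. Also $q^n\le q\sqrt N$, so $R/n\le C\sqrt N$. ∎

### A.2 Proof of Theorem 1

For fixed $j_1,\dots,j_k$, let $g^k$ be the public history of Algorithm 1 after round $k$, with $g^0=y$. Record revealed labels as a vector with $*$ at the unrevealed nodes. Posteriors commute with renaming by A1, so $g^k$ is node-wise. Its alphabet size is bounded in terms of the fixed quantities.

Let $e_k$ be the average of $\Delta_k(g^k)/N$ over $j_1,\dots,j_k$. Then $e_0\le c_0\beta$. Put $\alpha=J/N$ and $s=\lceil N^{2/3}\rceil$.

Fix $j_1,\dots,j_k$ and a client $m$. Let $u(j)$ record $j$ newly revealed labels, and let $\iota$ be an independent uniform node. Define

$$
H_j=H(x_\iota\mid\iota,D_m,g^k,u(j)),\qquad
H_j'=H(x_\iota\mid\iota,D_m,g^k,u(j),\Pi^{\le k}).
$$

Both sequences are nonincreasing and lie in $[0,\log q]$. Regard $\iota$ as the position of the next revealed label. The chain rule and Lemma 1(b) then give

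$$
\sum_{j<J}(H_j-H_j')\le I(x;\Pi^{\le k}\mid D_m,g^k)\le\Delta_k(g^k).\tag{A.5}
$$

We apply Lemma 3 with $U=(g^k,u(j))$ and with $\tau_m$ equal to the rounded posteriors. Its terms are bounded as follows.

* Normalizing a rounded posterior gives a probability vector that is at least the true posterior divided by $1+q2^{-p}$. Bounding entropy by cross-entropy yields $H(x\mid U,\tau_m)\le N(H_j+q2^{-p})$.
* By the chain rule, $s^{-1}H(x_S\mid S,D_m,U,\Pi^{\le k})=s^{-1}\sum_{t=j}^{j+s-1}H_t'\ge H_{j+s}'$.
* By (A.1), $\Delta_k(U)\le\Delta_k(g^k)$.

Telescoping gives $\sum_{j<J}(H_j'-H_{j+s}')\le s\log q$. Average over $j$ using (A.5), and then over $j_1,\dots,j_k$. We obtain

$$
e_{k+1}\le M\big[(1+\alpha^{-1})e_k+\gamma\big],\qquad\gamma=q2^{-p}+c_0\beta+o(1).
$$

The $o(1)$ term is nonnegative and depends only on $N$ and the fixed quantities. For large $N$ we have $M(2+\alpha^{-1})\le\Lambda$. Since $e_0\le\gamma$, induction gives $e_K\le\gamma\Lambda^K$.

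For the final revealed labels, the chain rule gives

$$
\frac1J\sum_{j<J}I(x_\iota;\Pi^{\le K}\mid\iota,g^K,u(j))\le\frac{\Delta_K(g^K)}J.
$$

The prediction of $\Pi$ is a function of $(y,\Pi^{\le K})$, and Algorithm 1 is Bayes optimal given $(g^K,u(j))$. By (A.2) and Jensen's inequality,

$$
\operatorname{acc}(\Pi)-\operatorname{acc}(\text{Algorithm 1})\le\sqrt{\frac{e_K}{2\alpha}}\le\sqrt{\frac{\gamma\Lambda^{K+1}}2}.
$$

The choice of $p$ ensures $q2^{-p}\Lambda^{K+1}\le\varepsilon^2$. For large $N$, the last expression is therefore at most $\varepsilon+\sqrt{c_0\Lambda^{K+1}\beta}$. ∎

### A.3 Proof of Theorem 2

We use the following standard results.

* **Local convergence** [16, Chapter 3]. For fixed $r$, the empirical distribution of radius-$r$ neighborhoods converges in probability to the law of the first $r$ generations of $\mathcal T$. This includes labels, features, and edge owners, which are independent marks given the labels.
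* **Types.** Suppose a vector $v\in\Gamma^N$ has a permutation-invariant law and its empirical distribution converges in probability to $\mu$. Then $H(v)=NH(\mu)+o(N)$, because $v$ is uniform given its empirical distribution.
* **Marton's inequality** [17]. If $Q$ is a product measure on $\Gamma^N$, any law $P$ can be coupled with $Q$ at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(P\|Q)/2}$.

#### A.3.1 The reference protocol

Fix $\ell$. Choose $n_\ell$ so that, for every client and every root label, the first $\ell$ generations of $C_m(o)$ have more than $n_\ell$ nodes with probability at most $1/\ell$.

Let $\tau_{m,i}^0$ be empty. For $k\ge1$, set $\tau_{m,i}^k=\bot$ if the radius-$\ell$ ball around $i$ in $G_m$ has a cycle or more than $n_\ell$ nodes. Otherwise, let $\tau_{m,i}^k$ be its rooted isomorphism class with these marks: $z_{m,j}$ on every node $j$, and $(y_j,\tau_{-m,j}^{k-1})$ on every $j\ne i$.

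The alphabets are finite. By induction, $\tau_{m,i}^k$ determines $\tau_{m,i}^{k-1}$. Thus $g^k=(y,\tau_1^k,\dots,\tau_M^k)$ is a node-wise public history. These symbols depend on neighborhoods of bounded radius, so their joint empirical distribution with the labels converges to its analogue on $\mathcal T$.

On the tree, $\tau_m^k(o)$ is a function of $\xi_m^k(o)$. It depends only on $z_{m,o}$ and the branches whose first edge belongs to client $m$. Hence

$$
y_o,\ \tau_1^k(o),\dots,\tau_M^k(o)\quad\text{are independent given }x_o.\tag{A.6}
$$

For fixed $r\le\ell$, the symbols determine the corresponding views to depth $r$, unless some node within that depth has a symbol $\bot$. This exception has probability $O_r(1/\ell)$. Martingale convergence as $r\to\infty$ shows that

$$
H\big(x_o\mid y_o,\tau_m^{k+1}(o),\tau_{-m}^k(o)\big)\le h_m^k+\zeta_\ell,\qquad\zeta_\ell\to0.
$$

Subadditivity of entropy and local convergence now give

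$$
H(x\mid g^k,\tau_m^{k+1})\le N(h_m^k+\zeta_\ell)+o(N).\tag{A.7}
$$

#### A.3.2 Bound on a client's knowledge

**Lemma 4.** *Fix $\ell,k,r$ and $\delta>0$, and let $s=\lceil\delta N\rceil$. There is $C_r$, independent of $\ell$ and $\delta$, such that*

$$
s^{-1}H(x_S\mid S,D_m,g^k)\ge h_m^k(r)-C_r\delta-o(1).
$$

*Proof.* Put $\omega=\tau_{-m}^k$ and $Z=(x,y,D_m)$. We first show that $\omega$ is close to an independent noisy observation of each label.

For $1\le t\le k$, the pairs $(Z,\tau_{-m}^{t-1})$ and $(D_m,(x,g^{t-1}))$ determine each other. By Lemma 1(a), $\tau_{-m}^t$ is independent of $D_m$ given $(x,g^{t-1})$. Hence

$$
\begin{aligned}
H(\omega\mid Z)&=\sum_{t=1}^kH(\tau_{-m}^t\mid x,g^{t-1})\\
&=N\sum_{t=1}^kH\big(\tau_{-m}^t(o)\mid x_o,g^{t-1}(o)\big)+o(N)\\
&=NH\big(\tau_{-m}^k(o)\mid x_o\big)+o(N).
\end{aligned}
$$

The second line uses the fact about types. The third uses (A.6) and the chain rule.

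Let $W_N(\cdot\mid a)$ be the law of $\omega_1$ given $x_1=a$. It converges to the law $W(\cdot\mid a)$ of $\tau_{-m}^k(o)$ given $x_o=a$. Therefore

$$
\mathbb E\,\mathrm{KL}\Big(P_{\omega\mid Z}\,\Big\|\,\prod_iW_N(\cdot\mid x_i)\Big)=NH(\omega_1\mid x_1)-H(\omega\mid Z)=o(N).
$$

Apply Marton's inequality conditionally on $Z$, and then couple $W_N$ with $W$. This produces a vector $\tilde\omega$ with conditional law $\prod_iW(\cdot\mid x_i)$ given $Z$, which differs from $\omega$ at $o(N)$ nodes in expectation. Fano's inequality gives $H(\omega\mid\tilde\omega)=o(N)$.

Write $\tilde V=(D_m,y,\tilde\omega)$. Since $(D_m,y,\omega)$ determines $g^k$,

$$
H(x_S\mid S,D_m,g^k)\ge H(x_S\mid S,\tilde V)-o(N).
$$

Expand the last entropy by the chain rule. In the $t$-th term, condition also on all labels outside the set $B_t$ of nodes at distance less than $r$ from $i_t$ in $G_m$. The labels of earlier samples then add nothing, unless one of those samples lies in $B_t$. This event has probability at most $(s/N)\mathbb E|B_t|$, and $\mathbb E|B_t|$ is bounded in terms of $r$ and $c_m$. The term is thus at least

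$$
H(x_{i_t}\mid i_t,\tilde V,x_{B_t^c})-C_r\delta-o(1).
$$

The conditional law of $x_{B_t}$ is proportional to a product of priors, likelihoods of node marks, edge factors $c_m(x_j,x_{j'})$, and non-edge factors $1-c_m(x_j,x_{j'})/N$. The size of $B_t$ is bounded in probability, and the label frequencies converge to $\pi$. So the non-edge factors that meet $B_t$ multiply to

$$
(1+o_{\mathbb P}(1))\prod_{j\in B_t}e^{-\kappa_m(x_j)},
$$

uniformly in $x_{B_t}$.

When the radius-$r$ ball is a tree, the limiting expression is exactly the posterior on $C_m(o)$ given its first $r$ generations, their marks, and the labels at depth $r$. By local convergence, the entropy converges to the corresponding tree entropy. That entropy is at least $h_m^k(r)$, because the marks $\tau_{-m}^k$ are functions of $\xi_{-m}^k$. ∎

#### A.3.3 Proof of the main result

**Part 1.** Define

$$
e_k(\ell,\beta)=\limsup_N\sup_\Pi\Delta_k(g^k)/N,
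$$

where the supremum is over $(K,\beta)$-protocols. By Lemma 1(b),

$$
H(x_S\mid S,D_m,g^k,\Pi^{\le k})\ge H(x_S\mid S,D_m,g^k)-\Delta_k(g^k).
$$

Insert this, (A.7), and Lemma 4 into Lemma 3, with $U=g^k$ and $s=\lceil\delta N\rceil$. The $o(1)$ terms do not depend on $\Pi$, so

$$
e_{k+1}\le\sum_m\big[h_m^k-h_m^k(r)+\zeta_\ell+C_r\delta+(1+\delta^{-1})e_k+c_0\beta\big].
$$

We claim that $\limsup_{\ell\to\infty}\limsup_{\beta\to0}e_k=0$ for all $k\le K$. This holds for $k=0$ because $e_0\le c_0\beta$. If it holds for $k$, the same iterated limit of $e_{k+1}$ is at most $\sum_m[h_m^k-h_m^k(r)+C_r\delta]$. Let $\delta\to0$ and then $r\to\infty$. Assumption A3 completes the induction.

Write $g=g^K$. The fact about types gives $\sum_iH(x_i\mid g_i)=H(x\mid g)+o(N)$. By subadditivity,

$$
\sum_iI(x_i;g,\Pi^{\le K}\mid g_i)\le H(x\mid g)-H(x\mid g,\Pi^{\le K})+o(N)\le\Delta_K(g)+o(N).
$$

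The limiting Bayes accuracy given $g_i$ is at most $a_K$, since $g^K(o)$ is $\mathcal F_K$-measurable. By (A.2),

$$
\limsup_N\operatorname{acc}(\Pi)\le a_K+\sqrt{e_K(\ell,\beta)/2}.
$$

Choosing $\ell$ large and then $\beta$ small proves Part 1.

**Part 2.** Run lazy belief propagation on $\mathcal T$, at first without clipping or rounding. For a node with label $a$, the children joined to it by client $m$ form a Poisson process. Their likelihood is proportional to

$$
e^{-\kappa_m(a)}\prod_j\sum_{a'}c_m(a,a')\nu_j(a'),
$$

where $\nu_j$ is the posterior of child $j$ from its own subtree. This is the recursion of Section 3.2. The sum over $m'\ne m$ ensures that the branches combined at each node are disjoint.

By induction on $k$, the vector $\phi_{m,o}^k$ is the log-likelihood of $x_o$, up to an additive constant, given a truncated view. In this truncation each component is observed to depth $\ell+1$, with marks to depth $\ell$. Together with $y_o$, the truncated views at round $K$ increase to $\mathcal F_K$ as $\ell\to\infty$. Martingale convergence shows that the accuracy tends to $a_K$.

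For fixed $\ell$, the computed posterior depends continuously on almost surely finitely many messages. The effect of clipping and rounding on accuracy therefore vanishes as $p\to\infty$. Finally, the prediction depends on a neighborhood of bounded radius, so local convergence transfers its accuracy to the graph.

**The sufficient conditions for A3.** The Markov property gives $h_m^k(r)\le h_m^k$. If $C_m(o)$ is almost surely finite, the difference is at most $\log q$ times the probability that this tree reaches depth $r$, which tends to zero.

For the binary symmetric case we use [8, Theorem 1]. Consider binary broadcasting on a Galton–Watson tree with flip probability in $(0,1)$, where every node is observed through a symmetric channel, called the survey. The theorem states that the root's log-likelihood ratio converges in law, as the depth grows, to the same limit for every nontrivial symmetric observation of the leaves. The survey may be trivial.

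Here $C_m(o)$ has $\mathrm{Poisson}(d_m)$ offspring and flip probability $(1-\theta_m)/2$. Its marks $(y_w,z_{m,w},\xi_{-m}^k(w))$ form a symmetric survey, which is nontrivial because $\eta>0$. Observing the leaves perfectly and observing them only through the survey thus give the same limiting entropy. This is A3. ∎

### A.4 Proof of Theorem 3

The shape of $\mathcal T$ is now independent of the labels. Let $\theta_v$ be the product of the parameters $\theta_m$ along the path from $o$ to $v$. Let $w_k$ be the expected sum of $\theta_v^2$ over nodes whose path has exactly $k$ segments, with $w_0=1$.

Summing over the length of each segment gives

$$
w_k=\sum_{m_1,\dots,m_k:\ m_t\ne m_{t+1}}\ \prod_{t=1}^k\mu_{m_t},\qquad\mu_m=\frac{\lambda_m}{1-\lambda_m}.
$$

The matrix with entries $\mu_m\mathbf 1\{m\ne m'\}$ has the positive eigenvector $(\mu_m/(\rho+\mu_m))_m$ with eigenvalue $\rho$. Indeed, the equation defining $\rho$ says that the entries of this vector sum to one. Consequently, both $w_k$ and $W_k=\sum_{t\le k}w_t$ are $\Theta(\rho^k)$.

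Put $\bar x=\mathbb E[x_o\mid\mathcal F_K]$, so that $a_K=\frac12+\frac12\mathbb E|\bar x|$. Let $L$ be the set of labeled nodes within $K$ segments of the root.

**Upper bound on accuracy.** For a fixed tree and a finite set $L$ of nodes, the inequality of Evans, Kenyon, Peres, and Schulman [18] states that

$$
I(x_o;x_L)\le\sum_{v\in L}\theta_v^2.\tag{A.8}
$$

It extends to infinite sets by monotone limits. Averaging and applying Pinsker's inequality gives $\mathbb E\bar x^2\le2\eta W_K$. Hence $a_K\le\frac12+C\sqrt{\eta\rho^K}$. Reaching any fixed $a>1/2$ requires $K\ge\log_\rho(1/\eta)-O(1)$.

**Lower bound on accuracy.** Consider $Y=\sum_{v\in L}\theta_vx_v$, first truncated at a finite depth. As the depth grows, $\mathbb E[x_oY]$ tends to $\eta W_K$.

The diagonal terms of $\mathbb EY^2$ sum to at most $\eta W_K$. A pair $v\ne v'$ with last common ancestor $v_0$ contributes $\eta^2\theta_{v_0}^2\theta_{v_0,v}^2\theta_{v_0,v'}^2$, where $\theta_{v_0,v}$ is the product along the path from $v_0$ to $v$.

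If the path to $v_0$ has $k$ segments, each continuation has at most $K-k+1$ segments. The two continuations either start at distinct children, or one of them is empty. The second factorial moment of a Poisson process bounds their total expected weight by $W_{K-k+1}^2$. Thus

$$
\mathbb EY^2\le\eta W_K+\eta^2\sum_{k=0}^Kw_kW_{K-k+1}^2\le C\big(\eta\rho^K+\eta^2\rho^{2K}\big).
$$

Since $Y$ is $\mathcal F_K$-measurable, Cauchy–Schwarz gives $\mathbb E\bar x^2\ge(\mathbb E[x_oY])^2/\mathbb EY^2$. Letting the depth grow yields $\mathbb E\bar x^2\ge c\min\{1,\eta\rho^K\}$ for a constant $c>0$. As $|\bar x|\ge\bar x^2$, the choice $K_0=\lceil\log_\rho(1/\eta)\rceil$ gives $a_{K_0}\ge\frac12+\frac c2$. This proves the first assertion.

**Equal parameters.** Suppose that $\theta_m=\theta$ for all $m$. Then $\mathcal T$ is a Poisson tree with mean degree $\sum_md_m$ and flip probability $(1-\theta)/2$.

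The information in $\mathcal F_{K_0+t}$ includes the first $t$ generations and the $K_0$-round views below each node at depth $t$. These views give conditionally independent estimates of the labels at depth $t$. With fair tie-breaking, each estimate is a binary symmetric channel with success probability at least $\frac12+\frac c2$. We can degrade it to exactly this value, which does not depend on $\eta$.

By [8, Theorem 1] with a trivial survey, the resulting accuracy at the root tends to $a_*$ as $t\to\infty$. For every $a<a_*$, there is therefore a $t$ independent of $\eta$ such that $a_{K_0+t}\ge a$. ∎
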